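# LEXICOGRAPHIC LINEAR BANDITS BEYOND LINEAR TRADE-OFFS: THE MINIMAX REGRET OF EVERY TRADE-OFF REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic linear bandits with $m$ lexicographically ordered objectives. The known $\widetilde O(d\sqrt T)$ guarantee requires a linear trade-off between the objectives, a condition that already fails on the unit disk. We replace it by an arbitrary *trade-off region*. For every region we determine, up to logarithmic factors, which vectors of regret bounds are attainable. For example, under a Hölder trade-off with exponent $\alpha$, the minimax value of the largest regret is $\widetilde\Theta\big(T(d^2/T)^{\beta/(2+\beta(1-\alpha))}\big)$, where $\beta=\alpha^{m-2}$. Our algorithm plays an arm with the smallest shortfall per unit of information. Its analysis uses quasi-kernels of directed graphs to reduce the whole problem to comparisons between two arms.

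## 1 INTRODUCTION

A bandit learner often has to watch several quantities of unequal importance. The lexicographic order expresses this by letting each objective break only the ties left by the earlier ones. Hüyük & Tekin (2021) studied this order for multi-armed bandits. Xue, Lin, Zhang and Zhang extended it to linear rewards in *Multiobjective Stochastic Linear Bandits under Lexicographic Ordering*, which we cite as [XLZZ] (see also Xue et al., 2025a).

We use their model. In round $t\in[T]$, the agent receives a compact subset $\mathcal D_t$ of the unit ball of $\mathbb R^d$, plays $x_t\in\mathcal D_t$, and observes
$$y_t=\mu(x_t)+\eta_t\in\mathbb R^m,\qquad \mu^i(x)=\langle\theta_*^i,x\rangle,\qquad \|\theta_*^i\|\le1 .$$
Given the past and $x_t$, each coordinate of $\eta_t$ is centered and $\sigma$-sub-Gaussian. We assume $m,T\ge2$. Let $x_t^*$ be a lexicographically optimal arm of $\mathcal D_t$. The gap vectors and the regret are
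$$\Delta_t(x)=\mu(x_t^*)-\mu(x),\qquad R^i(T)=\sum_{t=1}^T\Delta_t^i(x_t).$$
Every gap vector is *lexicographically nonnegative*: its first nonzero entry, if any, is positive.

The main result of [XLZZ], their Theorem 2, assumes that a known $\lambda$ satisfies
$$-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)\qquad\text{for all } t,\ x\in\mathcal D_t,\ i\ge2. \tag{1}$$
With $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$, it gives, with probability $1-\delta$,
$$R^i(T)=O\Big(\Lambda_i\,d\sqrt T\,\ln T\,\big(1+\sigma\sqrt{\ln(mT/\delta)}\big)\Big). \tag{2}$$

Appendix A of [XLZZ] argues that compactness implies (1) for some $\lambda$. This is incorrect. On the unit disk with $\theta_*^1=(1,0)$ and $\theta_*^2=(0,1)$, the arm $(\cos a,\sin a)$ has gap $(1-\cos a,-\sin a)$. Letting $a\downarrow0$ rules out every finite $\lambda$. So (1) is a real restriction, and we ask what can be achieved without it.

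Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. A **trade-off region** is a Borel set $C\subseteq\mathbb R^m$ of lexicographically nonnegative vectors such that $0\in C$ and

- if $g\in C$ and $g'\ge g$, then $g'\in C$;
- if $g\in C$ and $0\le s\le1$, then $sg\in C$.

An instance **obeys** $C$ if all its gap vectors lie in $C$. The two rules say that the assumption survives making a suboptimal arm worse, and survives scaling all rewards down.

The main examples come from a **modulus**, meaning a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It defines the region
$$C_\omega=\Big\{g:\ g_1\ge0,\ \ -g_i\le\omega\big(\max_{j<i}g_j\big)\text{ for all } i\ge2\Big\}.$$
Condition (1) is the case $\omega(s)=\lambda s$. The modulus equal to $2$ for all $s>0$ imposes no assumption at all. The next statement is what compactness does provide.

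**Proposition 1** *Every instance obeys $C_\omega$ for some continuous modulus $\omega$. If the arm sets are semialgebraic, one can take $\omega(s)=\lambda s^\alpha$ for some $\lambda\geq 0$ and $\alpha\in(0,1]$.*

To describe all attainable regret vectors at once, fix weights $\pi\in(0,\infty)^m$ and put $L(g)=\max_i\pi_ig_i$. Call $(g,h)$ **confusable at level $e$** if
$$g,h\in C\cap[-1,1]^m,\qquad g+h=e\mathbf 1 .$$
Such a pair describes two arms that exchange roles when the rewards of one of them shift by $e$. The inferior arm has gap $g$ in one scenario and gap $h$ in the other. Define
$$\kappa(\varepsilon)=\sup\ \min\Big\{L(g),\ \frac{L(h)}{1+e^2/\varepsilon^2}\Big\}, \tag{3}$$
where the supremum is over all confusable pairs at all levels. The first term is the price of leaving the two scenarios unresolved. The second is the price of resolving them.

Our main result is that, for every region $C$ and all weights $\pi$,
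$$\inf_{\text{algorithms}}\ \sup_{\text{instances obeying }C}\ \max_i\pi_i\,\mathbb E R^i(T)=\widetilde\Theta\big(T\,\kappa(d/\sqrt T)\big) \tag{4}$$
when $\sigma=1$. The hidden factors are logarithmic in $d,T,m$ and do not depend on $C$ or $\pi$. The upper bound also holds with high probability, and it contains (2) as a special case with a factor $\sqrt{\ln T}$ saved. We evaluate $\kappa$ within a factor of two for every modulus. To our knowledge, these are the first minimax rates for lexicographic linear bandits under nonlinear trade-offs.

## 2 RELATED WORK

This section reviews the tools we borrow and the closest results. We write $\|x\|_V=\sqrt{x^\top Vx}$.

### 2.1 STOCHASTIC BANDITS

With one objective, the minimax regret is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008). We need two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). Let
$$V_t=I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t^i=V_t^{-1}\sum_{s<t}y_s^ix_s,\qquad \gamma=1+\sigma\sqrt{d\ln(1+T/d)+2\ln(m/\delta)} .$$
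After a union bound over the objectives, with probability at least $1-\delta$,
$$|\langle\hat\theta_t^i-\theta_*^i,x\rangle|\le\gamma\|x\|_{V_t^{-1}}\qquad\text{for all } t\in[T],\ i\in[m],\ x\in\mathbb R^d. \tag{5}$$
Moreover, every sequence of arms satisfies
$$\sum_{t=1}^T\|x_t\|^2_{V_t^{-1}}\le2d\ln(1+T/d). \tag{6}$$

Weighing regret against information is the principle behind information-directed sampling (Russo & Van Roy, 2014; Kirschner & Krause, 2018) and the decision-estimation coefficient (Foster et al., 2021). Our selection rule belongs to this family. Formula (3) is in the spirit of the two-point moduli of Donoho & Liu (1991). Lattimore (2015) characterized attainable regret vectors that are indexed by arms instead of objectives.

Our lower bound uses the moment-matching method for estimating an $\ell_1$ norm (Lepski et al., 1999; Cai & Low, 2011). The preprint arXiv:2612.11476 applies that method to the optimal value of a linear bandit. Lemma 3 below is a self-contained version of this idea, and we claim no novelty for it.

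### 2.2 MULTIOBJECTIVE BANDITS

Tekin & Turgay (2018) obtained sublinear regret for two objectives in a nonparametric contextual model, without a trade-off condition. Hüyük & Tekin (2021) proved bounds of order $T^{2/3}$ for finitely many arms. Their priority-based regret charges an objective only when all earlier gaps vanish.

The algorithm of [XLZZ] passes through geometrically decreasing widths $W$. At each width it filters the arms one objective at a time, with tolerance $(2+4\lambda+\dots+4\lambda^{i-1})W$ for objective $i$. Our Lemma 1 is a nonlinear form of this propagation of errors.

Other work uses the same linear condition (1). It appears in Lipschitz bandits, where a lower bound is also known (Xue et al., 2025b), in joint regret minimization and identification (Xue et al., 2026a), and in low-rank matrix bandits (Xue et al., 2026b). The last paper plays the most uncertain surviving arm of a fixed arm set. Our warm-up adopts that rule.

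## 3 ALGORITHMS

We begin with a simple method that extends (2) to every continuous modulus. We then give the method that attains (4).

Both use the following confidence boxes. Let $\hat\mu_t^i(x)$ be $\langle\hat\theta^i_t,x\rangle$ clipped to $[-1,1]$, and set
$$w_t(x)=\min\{2,\gamma\|x\|_{V_t^{-1}}\},\qquad u_t(x)=\hat\mu_t(x)+w_t(x)\mathbf 1,\qquad \ell_t(x)=\hat\mu_t(x)-w_t(x)\mathbf 1 .$$
The **plausible arms** are
$$\mathcal P_t=\{y\in\mathcal D_t:\ u_t(y)-\ell_t(x)\in C\ \text{ for all }x\in\mathcal D_t\}. \tag{7}$$
On the event (5) we have $\ell_t\le\mu\le u_t$. Hence $u_t(x_t^*)-\ell_t(x)\ge\Delta_t(x)$, and so $x_t^*\in\mathcal P_t$ whenever the instance obeys $C$. If $\mathcal P_t$ is empty, both algorithms play an arbitrary arm.

Finally, put $\varepsilon_T=\gamma\sqrt{2d\ln(1+T/d)/T}$, which is $\widetilde O(d/\sqrt T)$. By (6),
$$\sum_{t=1}^Tw_t(x_t)^2\le T\varepsilon_T^2. \tag{8}$$

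### 3.1 WARM-UP: WPA

---
**Algorithm 1** Widest Plausible Arm (WPA)

**Input:** $T$, $\delta$, a continuous modulus $\omega$

For $t=1,\dots,T$:
1. Form $\mathcal P_t$ by (7) with $C=C_\omega$.
2. Play $x_t\in\arg\max_{x\in\mathcal P_t}w_t(x)$ and update the estimators.

---

The maximum exists because $C_\omega$ is closed, which makes $\mathcal P_t$ compact. The growth of an error $e$ along the objectives is described by
$$\phi_1(e)=e,\qquad \phi_{i+1}(e)=e+\omega(\phi_i(e)).$$
By induction, $\phi_i(e)$ is nondecreasing in $i$, and it is concave and nondecreasing in $e$.

**Theorem 1** *If the instance obeys $C_\omega$, then with probability at least $1-\delta$, WPA satisfies $R^i(T)\le T\phi_i(4\varepsilon_T)$ for all $i\in[m]$.*

**Remark:** For $\omega(s)=\lambda s$ we have $\phi_i(e)=\Lambda_ie$. The bound becomes $4\Lambda_i\gamma\sqrt{2dT\ln(1+T/d)}$, which improves (2) by a factor $\sqrt{\ln T}$. For two objectives and $\omega(s)=\sqrt s$, the bound is of order $T^{3/4}$. The optimal order turns out to be $T^{3/5}$.

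### 3.2 IMPROVED ALGORITHM: SPI

WPA tries to settle every doubt about which arm is optimal. This is wasteful when some arm is acceptable however the doubt is settled. The next algorithm compares each arm with the best values that a plausible optimum could have. It tolerates a larger shortfall from an arm that is more informative.

---
**Algorithm 2** Shortfall per Information (SPI)

**Input:** $T$, $\delta$, a trade-off region $C$, weights $\pi$

For $t=1,\dots,T$:
1. Form $\mathcal P_t$ by (7), and set $U_t^i=\sup_{y\in\mathcal P_t}u_t^i(y)$ for $i\in[m]$.
2. Set $q_t(x)=1+w_t(x)^2/\varepsilon_T^2$.
3. Play $x_t\in\arg\min_{x\in\mathcal D_t}L(U_t-\ell_t(x))/q_t(x)$ and update the estimators.

---

The minimum exists by continuity and compactness. The $m$ coordinates of $U_t$ may come from $m$ different arms, and approximate comparisons among these arms need not be transitive. Even so, the two-arm quantity (3) controls the minimum, with no loss in $m$.

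**Proposition 2** *Whenever $\mathcal P_t\neq\emptyset$, the arm chosen by SPI satisfies*
$$L(U_t-\ell_t(x_t))\le18\,\kappa(\varepsilon_T)\,q_t(x_t).$$

Summing over the rounds gives the main upper bound.

**Theorem 2** *Let $C$ be any trade-off region and let $\pi\in(0,\infty)^m$. If the instance obeys $C$, then with probability at least $1-\delta$, SPI satisfies*
$$R^i(T)\le\sum_{t=1}^T\max\{\Delta_t^i(x_t),0\}\le\frac{36\,T\,\kappa(\varepsilon_T)}{\pi_i}\qquad\text{for all } i\in[m].$$

**Remark:** Under (1), take $\pi_i=1/\Lambda_i$. Lemma 1 gives $L(h)\le e$ for every confusable pair, so $\kappa(\varepsilon)\le\varepsilon/2$ and $R^i(T)\le18\Lambda_iT\varepsilon_T$. Thus Theorem 2 contains (2). Since it bounds the positive parts of the gaps, it also bounds the priority-based regret. The proof allows the arm sets to be chosen adaptively.

## 4 LOWER BOUND AND EXAMPLES

Let $\mathfrak M$ denote the left side of (4), with $\sigma=1$. The lower bound below holds for the signed regret, even though negative gaps could in principle cancel positive ones.

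**Theorem 3** *There are universal constants $c,c'>0$ such that, for every $C,\pi,d,T$,*
$$\frac{c}{\ln^{3/2}(2d)}\;T\kappa(d/\sqrt T)\ \le\ \mathfrak M\ \le\ c'\ln(mT)\;T\kappa(d/\sqrt T).$$
*The lower bound holds for a fixed finite arm set with Gaussian noise.*

**Remark:** Suppose that some algorithm guarantees $\mathbb ER^i(T)\le B_i$ for all $i$ on all instances obeying $C$. With $\pi_i=1/B_i$ we get $\mathfrak M\le1$. Theorems 2 and 3 then show that SPI attains all the $B_i$ simultaneously, up to logarithmic factors. So varying $\pi$ traces out the whole frontier of attainable guarantees.

We now evaluate $\kappa$ for a modulus. Write $\bar\phi_i=\min\{1,\phi_i\}$ and
$$\nu(i,j)=\begin{cases}1&\text{if } i=j,\\ i-1&\text{if } 2\le j<i\text{ and } i-j\text{ is even},\\ i&\text{otherwise.}\end{cases}$$

**Proposition 3** *For $C=C_\omega$ we have $\frac12\kappa^*(\varepsilon)\le\kappa(\varepsilon)\le\kappa^*(\varepsilon)$, where*
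$$\kappa^*(\varepsilon)=\max_{i,j\in[m]}\ \sup_{0<e\le1}\ \min\Big\{\pi_i\,\bar\phi_{\nu(i,j)}(e),\ \frac{\pi_j\,\bar\phi_{\nu(j,i)}(e)}{1+e^2/\varepsilon^2}\Big\}.$$

**Corollary 1** *Let $\pi=\mathbf 1$, so that $\mathfrak M$ is the minimax value of the largest regret.*

*(a) Fix $m$, $\lambda>0$ and $\alpha\in[0,1]$, and let $\omega(s)=\lambda s^\alpha$ for $s>0$. Put $\beta=\alpha^{m-2}$, with $\beta=1$ if $m=2$. For $C=C_\omega$ and $T\ge d^2$,*
$$\mathfrak M=\widetilde\Theta\Big(T\,(d^2/T)^{\frac{\beta}{2+\beta(1-\alpha)}}\Big).$$

*(b) Under (1), $\mathfrak M=\widetilde\Theta\big(\sqrt{\Lambda_{m-1}\Lambda_m}\,d\sqrt T\big)$ for $T\ge d^2\Lambda_m^3/\Lambda_{m-1}$.*

*(c) For a fixed region $C$ and fixed $d$, we have $\mathfrak M=o(T)$ if and only if no vector in $\overline C\cap(-\overline C)$ has both a positive and a negative entry. Here $\overline C$ is the closure of $C$.*

Table 1: The largest regret for large $T$, without logarithmic factors.

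| Trade-off | $m$ | Bound (2) | WPA bound | Minimax rate (SPI) |
|---|---|---|---|---|
| linear | any | $\Lambda_md\sqrt T$ | $\Lambda_md\sqrt T$ | $\sqrt{\Lambda_{m-1}\Lambda_m}\,d\sqrt T$ |
| $\alpha=1/2$ | 2 | n/a | $d^{1/2}T^{3/4}$ | $d^{4/5}T^{3/5}$ |
| $\alpha=1/2$ | 3 | n/a | $d^{1/4}T^{7/8}$ | $d^{4/9}T^{7/9}$ |
| unrestricted | 2 | n/a | n/a | $d^{2/3}T^{2/3}$ |
| unrestricted | $\ge3$ | n/a | n/a | $T$ |

Regions other than $C_\omega$ are useful too. Suppose that each $\mathcal D_t$ is a Euclidean ball and $\|\theta_*^1\|\ge2/\lambda^2$. Then $\Delta_t^1(x)\ge\|x-x_t^*\|^2/\lambda^2$, so the instance obeys the region
$$\{g:\ g_1\ge0,\ g_i\ge-\lambda\sqrt{g_1}\text{ for all }i\}.$$
Its confusable pairs satisfy $h_i=e-g_i\le e+\lambda\sqrt e$. For $\pi=\mathbf 1$ this gives $\kappa(\varepsilon)\le\varepsilon+\lambda\sqrt\varepsilon$. SPI therefore has regret $\widetilde O(d\sqrt T+\lambda d^{1/2}T^{3/4})$ in every objective, however many there are.

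## 5 CONCLUSION AND FUTURE WORK

We have removed the linear trade-off hypothesis from the main theorem of [XLZZ]. For every trade-off region, the two-arm quantity (3) determines the attainable regret vectors up to logarithmic factors, and SPI attains them.

Three questions remain. First, our algorithms take the region as input, just as the algorithm of [XLZZ] takes $\lambda$. We have not determined the cost of adapting to an unknown region. Second, our lower bound is a worst case over arm sets, so a particular arm set may allow smaller regret. Third, SPI uses $K^2$ membership tests in $C$ per round for a list of $K$ arms, and we give no efficient implementation for general compact sets.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
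- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- V. Chvátal, L. Lovász. Every directed graph has a semi-kernel. *Hypergraph Seminar*, 1974.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Hüyük, C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.
- J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. COLT, 2018.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
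- *Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity.* arXiv:2612.11476, 2026.
- D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. NeurIPS, 2014.
- C. Tekin, E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Trans. Signal Process.*, 2018.
- [XLZZ] B. Xue, X. Lin, X. Zhang, Q. Zhang. Multiobjective stochastic linear bandits under lexicographic ordering. Manuscript.
- B. Xue et al. Multiple trade-offs: an improved approach for lexicographic linear bandits. AAAI, 2025a.
- B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, Q. Zhang. Lexicographic Lipschitz bandits: new algorithms and a lower bound. *JMLR*, 2025b.
- B. Xue, Y. Wan, Z. Lu, Q. Zhang. Beyond the lower bound: bridging regret minimization and best arm identification in lexicographic bandits. AAAI, 2026a.
- B. Xue, J. Cheng, H. Jing, H. Li, S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

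## A PROOF OF PROPOSITION 1

Fix $t$ and $i\ge2$. On $\mathcal D_t$, define the continuous nonnegative functions
$$f=\max_{j<i}\Delta_t^j,\qquad \tilde f=\max\{-\Delta_t^i,0\}.$$
Gaps are lexicographically nonnegative, so $f(x)=0$ implies $\tilde f(x)=0$.

Let $\omega_0(s)$ be the maximum of $\tilde f$ on $\{f\le s\}$, maximized also over the finitely many pairs $(t,i)$. Then $0\le\omega_0\le2$, and compactness gives $\omega_0(s)\to0$ as $s\downarrow0$. Hence, for each $\zeta>0$, the function $\omega_0$ lies below some affine function with value $\zeta$ at zero. Its least concave majorant is therefore a continuous modulus, and the instance obeys the corresponding region.

For the second claim we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subseteq\tilde f^{-1}(0)$, satisfy $|\tilde f|^N\le c|f|$ for some integer $N\ge1$ and some $c$. Take the smallest exponent $1/N$ over all $(t,i)$, and take $\lambda$ large enough. $\square$

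## B PROOF OF THEOREM 1

**Lemma 1** *Let $g,h\in C_\omega$ with $g+h=e\mathbf 1$. Put $G_l=\max_{k\le l}g_k$ and $H_l=\max_{k\le l}h_k$. Then*
$$g_{l+1}\le e+\omega(H_l),\qquad h_{l+1}\le e+\omega(G_l)\qquad(l<m), \tag{9}$$
*and $G_l,H_l\le\phi_l(e)$ for all $l\in[m]$.*

**Proof.** We have $g_{l+1}=e-h_{l+1}\le e+\omega(H_l)$, and symmetrically for $h_{l+1}$. The numbers $g_1,h_1$ are nonnegative with sum $e$, so both are at most $\phi_1(e)$. The last claim follows by induction from (9) and $\phi_l\le\phi_{l+1}$. $\square$

Work on the event (5). Both $x_t$ and $x_t^*$ are plausible, so
$$g=u_t(x_t^*)-\ell_t(x_t),\qquad h=u_t(x_t)-\ell_t(x_t^*)$$
belong to $C_\omega$. Their sum is $e\mathbf 1$ with $e=2w_t(x_t)+2w_t(x_t^*)\le4w_t(x_t)$. Lemma 1 gives
$$\Delta_t^i(x_t)\le g_i\le\phi_i(4w_t(x_t)).$$
By (8) and Cauchy–Schwarz, the average of $w_t(x_t)$ over $t$ is at most $\varepsilon_T$. Jensen's inequality completes the proof. $\square$

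## C PROOFS OF PROPOSITION 2 AND THEOREM 2

**Lemma 2** (Chvátal & Lovász, 1974) *Every finite loopless directed graph has a quasi-kernel. This is a vertex set $Q$ with no edge between any two of its members, from which every vertex can be reached in at most two steps.*

**Proof.** Use induction on the number of vertices. Delete a vertex $v$ and its out-neighbours, and let $Q'$ be a quasi-kernel of what remains. If some member of $Q'$ has an edge to $v$, take $Q=Q'$. Otherwise take $Q=Q'\cup\{v\}$. $\square$

**Proof of Proposition 2.** Drop the index $t$ and write $\kappa=\kappa(\varepsilon_T)$. For $x,y\in\mathcal P$, set
$$D(x,y)=L(u(y)-\ell(x)).$$
The function $L$ is monotone and subadditive, and $\ell(y)\le u(y)$. Hence
$$D(x,z)\le D(x,y)+D(y,z). \tag{10}$$

*Step 1: two arms.* Let $x,y\in\mathcal P$ with $w(x)\le w(y)$, allowing $x=y$. Set
$$g=\tfrac16(u(y)-\ell(x)),\qquad h=\tfrac16(u(x)-\ell(y)).$$
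Both vectors lie in $C$, by plausibility and the scaling rule. They lie in $[-1,1]^m$, because the centers of the boxes lie in $[-1,1]^m$ and the widths are at most $2$. So the pair is confusable at level $e=(w(x)+w(y))/3\le w(y)$. Definition (3) now gives
$$D(x,y)\le6\kappa\qquad\text{or}\qquad D(y,x)\le6\kappa\,q(y). \tag{11}$$

*Step 2: finitely many arms.* Let $Y\subseteq\mathcal P$ be finite and nonempty. For distinct $x,y\in Y$, draw an edge $x\to y$ if $D(x,y)\le6\kappa$. Take a quasi-kernel $Q$, and let $a$ be a member of $Q$ with the largest width.

For $b\in Q\setminus\{a\}$ there is no edge $b\to a$. Applying (11) to $(x,y)=(b,a)$ therefore yields
$$D(a,b)\le6\kappa\, q(a).$$
For $b=a$, either alternative in (11) yields the same inequality. Every $y\in Y$ is at most two edges away from some $b\in Q$. By (10),
$$D(a,y)\le6\kappa\,q(a)+12\kappa\le18\kappa\,q(a)\qquad\text{for all }y\in Y.$$

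*Step 3: all plausible arms.* Given $\zeta>0$, choose for each $i$ an arm $y_i\in\mathcal P$ with $\pi_i(U^i-u^i(y_i))\le\zeta$. Step 2, applied to $Y=\{y_1,\dots,y_m\}$, gives an arm $a$ with
$$L(U-\ell(a))\le18\kappa\, q(a)+\zeta.$$
Since $q\ge1$, the minimum ratio in Algorithm 2 is at most $18\kappa+\zeta$. Let $\zeta\downarrow0$. $\square$

**Proof of Theorem 2.** On the event (5) we have $x_t^*\in\mathcal P_t$, and hence $\Delta_t(x_t)\le U_t-\ell_t(x_t)$. Also $L(\Delta_t(x_t))\ge0$, because the first gap is nonnegative. Proposition 2 gives
$$\pi_i\max\{\Delta_t^i(x_t),0\}\le L(\Delta_t(x_t))\le18\,\kappa(\varepsilon_T)\,q_t(x_t).$$
By (8), $\sum_tq_t(x_t)\le2T$. Summing over $t$ finishes the proof. $\square$

## D PROOF OF THEOREM 3

**Upper bound.** The function $\kappa$ is nondecreasing. Dividing a confusable pair by $a\ge1$ shows that $\kappa(a\varepsilon)\le a\kappa(\varepsilon)$.

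Run SPI with $\delta=1/T$, so that $\varepsilon_T=O(\ln(mT)\,d/\sqrt T)$. Gaps are at most $2$, so Theorem 2 gives
$$\mathfrak M\le36T\kappa(\varepsilon_T)+2\max_i\pi_i. \tag{12}$$
The pair $g=h=\frac e2\mathbf 1$ with $e=\min\{1,d/\sqrt T\}$ shows that $T\kappa(d/\sqrt T)\ge\frac14\max_i\pi_i$. This absorbs the last term of (12), and the upper bound follows.

**Lower bound.** We replace one arm of a confusable pair by a hypercube of arms whose best value is hard to estimate. Write $\mathrm{TV}$ for total variation distance.

**Lemma 3** *Let $k=\lceil\log_4(8n)\rceil$, suppose that $n\ge512k^2$, and let $r>0$. There are a number $b\in[0,8k^{3/2}r]$ and priors $P_+,P_-$ on $\{z\in\mathbb R^n:\|z\|_\infty\le8k^{3/2}r\}$ with the following properties.*

*(i) The function $F(z)=\|z\|_1/n-b$ satisfies $P_+(F\ge r)\ge7/8$ and $P_-(F\le-r)\ge7/8$.*

*(ii) Suppose that a strategy adaptively chooses $N_0\le n^2/(128k^2r^2)$ vectors $s\in\{\pm1\}^n$, and observes $\langle z,s\rangle/n$ plus independent standard Gaussian noise for each. Then the laws of its transcript under the two priors satisfy $\mathrm{TV}\le1/8$.*

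**Proof.** Put $a=8\sqrt k\,r$ and let $B\sim\mathrm{Bin}(2k,1/2)$. Under $P_+$, the coordinates of $z$ are independent copies of $a(B-k)$ conditioned on $B-k$ being odd. Under $P_-$, we condition on $B-k$ being even. Each parity has probability $1/2$, and $\|z\|_\infty\le ak=8k^{3/2}r$.

(i) On the integers, the second central difference of $|\cdot|$ is twice the indicator of $\{0\}$. Taking $2k-2$ further differences gives
$$\sum_{j=0}^{2k}(-1)^{j-k+1}\binom{2k}{j}|j-k|=2\binom{2k-2}{k-1}.$$
Consequently,
$$\mathbb E_+|z_1|-\mathbb E_-|z_1|=a\,4^{1-k}\binom{2k-2}{k-1}\ge\frac{a}{2\sqrt k}=4r .$$
Let $b$ be the midpoint of these two expectations. Under either prior, $\mathbb Ez_1^2\le2a^2\,\mathrm{Var}(B)=a^2k$. So $\mathrm{Var}(F)\le64k^2r^2/n\le r^2/8$, and Chebyshev's inequality proves (i).

(ii) Change the prior one coordinate at a time. By the triangle inequality and convexity of $\mathrm{TV}$, it suffices to bound the effect of changing coordinate $l$ when the other coordinates and the random seed of the strategy are fixed.

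The answer to the $p$-th query $s$ can be generated as
$$\frac1n\sum_{l'\ne l}z_{l'}s_{l'}+s_lX_p,$$
where, given $z_l$, the $X_p$ are independent $\mathcal N(z_l/n,1)$ variables. This has the correct conditional law because $s_l=\pm1$. The transcript is thus a function of $X_1,\dots,X_{N_0}$, whose sum is sufficient for $z_l$. It remains to compare the two mixtures of $\mathcal N(z_l\sqrt{N_0}/n,1)$.

Let $\varphi$ be the standard Gaussian density and put $\rho=a\sqrt{N_0}/n$. The two mixture densities differ by
$$\pm2\cdot4^{-k}\sum_{j=0}^{2k}(-1)^j\binom{2k}{j}\varphi\big(x-\rho(j-k)\big).$$
The sum is a finite difference of order $2k$ with step $\rho$, so its $L_1$ norm is at most $\rho^{2k}\|\varphi^{(2k)}\|_1$. The Hermite polynomial $\varphi^{(2k)}/\varphi$ has second moment $(2k)!$ under $\varphi$. Hence $\|\varphi^{(2k)}\|_1\le\sqrt{(2k)!}\le(2k)^k$.

The assumption on $N_0$ says that $2k\rho^2\le1$. Each coordinate therefore contributes at most $4^{-k}$ to $\mathrm{TV}$, and $n4^{-k}\le1/8$. $\square$

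Fix an algorithm and a confusable pair $(g,h)$ at level $e$. If $e=0$, then $g=-h$, and lexicographic nonnegativity forces $g=h=0$. So assume $0<e\le2$. For a scale $\tau\in(0,1]$ chosen below, put
$$v=\frac{\tau(g-h)}2,\qquad r=\frac{\tau e}2,\qquad N_0=\Big\lceil\min\Big\{\frac T2,\frac{d^2}{e^2}\Big\}\Big\rceil .$$
Then
$$v+r\mathbf 1=\tau g,\qquad -v+r\mathbf 1=\tau h,\qquad \|v\|_\infty\le\tau,\qquad r\le\tau,\qquad N_0\le5d^2/e^2 .$$
The noise is $\eta_t=\xi_t\mathbf 1$, where the $\xi_t$ are independent standard Gaussians.

*The instances.* Let $n=d-1$. There is a universal $d_0$ such that the condition $n\ge512k^2$ of Lemma 3 holds for all $d>d_0$. Assume first that $d>d_0$, and take $\tau=1/(18k^{3/2})$. The arms are the origin and the cube arms
$$x_s=\tfrac1{\sqrt2}\big(1,\ s/\sqrt n\big),\qquad s\in\{\pm1\}^n.$$
With $b$ and $z$ from Lemma 3, set $\theta_*^i=\sqrt2\,(v_i-b,\ z/\sqrt n)$. Then $\|\theta_*^i\|^2\le2(9^2+8^2)k^3\tau^2\le1$, and
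$$\mu(0)=0,\qquad \mu(x_s)=v+\big(\langle z,s\rangle/n-b\big)\mathbf 1 .$$
Let $N$ be the number of cube arms played, and write $\mathbf R=(R^i(T))_{i\in[m]}$.

- Suppose $F(z)\ge r$. Relative to a cube arm maximizing $\langle z,s\rangle$, the origin has gap at least $\tau g$. Every cube arm has a gap that is a nonnegative multiple of $\mathbf 1$. All these vectors lie in $C$. So that arm is optimal, the instance obeys $C$, and $\mathbf R\ge(T-N)\tau g$.
- Suppose $F(z)\le-r$. Relative to the origin, every cube arm has gap at least $\tau h$. So the origin is optimal, the instance obeys $C$, and $\mathbf R\ge N\tau h$.

*Indistinguishability.* Playing a cube arm is equivalent to one query in Lemma 3, and playing the origin returns pure noise. The event $E=\{N\ge N_0\}$ can therefore be decided by a strategy that simulates the algorithm using $N_0$ queries. Since $k\ge2$ and $n\ge d/2$,
$$\frac{n^2}{128k^2r^2}\ge\frac{10kn^2}{e^2}\ge\frac{5d^2}{e^2}\ge N_0 .$$
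Let $\mathbb P_\pm$ be the joint law of $z\sim P_\pm$ and the run of the algorithm. Lemma 3(ii) gives $\mathbb P_-(E)+\mathbb P_+(E^c)\ge7/8$. Lemma 3(i) then gives
$$\mathbb P_-(E,\ F\le-r)+\mathbb P_+(E^c,\ F\ge r)\ge5/8 .$$

Hence one of two cases occurs.

- For some $z$ with $F(z)\le-r$, the event $E$ has probability at least $1/4$. On that instance, $\max_i\pi_i\mathbb ER^i(T)\ge\tau L(h)N_0/4$.
- For some $z$ with $F(z)\ge r$, the event $E^c$ has probability at least $1/4$. Since $N<T/2$ on $E^c$, that instance has $\max_i\pi_i\mathbb ER^i(T)\ge\tau L(g)T/8$.

As $N_0\ge\frac T2(1+e^2T/d^2)^{-1}$, we obtain in both cases
$$\mathfrak M\ge\frac{\tau T}{8}\min\Big\{L(g),\ \frac{L(h)}{1+e^2T/d^2}\Big\}. \tag{13}$$

*Bounded dimension.* If $d\le d_0$, take $\tau=1/(9d_0)$. Use two arms: the origin, and a unit vector whose mean reward is either $v+r\mathbf 1$ or $v-r\mathbf 1$. Let $N$ count the plays of the second arm. Both instances obey $C$, and their regret vectors are $(T-N)\tau g$ and $N\tau h$. By Pinsker's inequality, $N_0$ observations of the second arm give $\mathrm{TV}\le r\sqrt{N_0}\le\sqrt5/18<1/8$. So (13) follows as before.

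Taking the supremum of (13) over all confusable pairs proves the lower bound. $\square$

The model allows the objectives to share their noise, as they do here. If their noises are required to be independent, each play amounts to $m$ queries. The same proof then applies with $\tau$ divided by $\sqrt m$.

## E PROOF OF PROPOSITION 3

**Upper bound.** Let $(g,h)$ be confusable at level $e$, and let $i$ and $j$ attain $L(g)$ and $L(h)$. We may assume $g_i>0$ and $h_j>0$. We claim that $g_i\le\phi_{\nu(i,j)}(e)$.

- If $i=j$, then $g_i=e-h_i\le e$.
- Suppose that $2\le j<i$ and $i-j$ is even. Then $g_j=e-h_j\le e$, so Lemma 1 gives $G_j\le\phi_{j-1}(e)$. Whenever $G_l\le\phi_{l-1}(e)$, inequality (9) and Lemma 1 give first $H_{l+1}\le\phi_l(e)$ and then $G_{l+2}\le\phi_{l+1}(e)$. Induction in steps of two yields $g_i\le\phi_{i-1}(e)$.
- In the remaining cases, the claim is Lemma 1.

By symmetry, $h_j\le\phi_{\nu(j,i)}(e)$. Entries are at most $1$, so $\phi$ may be replaced by $\bar\phi$. For $e>1$, the resulting expression is at most its value at $e=1$, since every $\bar\phi_l(1)$ equals $1$. Thus $\kappa\le\kappa^*$.

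**Lower bound.** Fix $e\in(0,1]$ and omit it from the notation. We first note that
$$\bar\phi_{k+1}\le e+\omega(\bar\phi_k). \tag{14}$$
This is clear if $\phi_k\le1$. Otherwise, let $l\ge2$ be the first index with $\phi_l>1$. Then $e+\omega(1)\ge\phi_l>1$, which gives (14).

For a set $J=\{1=l_1<l_2<\cdots\}\subseteq[m]$, define an *alternating pair* $(p,p')$ with $p+p'=e\mathbf 1$ by
$$p_{l_k}=\bar\phi_k\ \ (k\text{ odd}),\qquad p'_{l_k}=\bar\phi_k\ \ (k\text{ even}),\qquad p_l=p'_l=e/2\ \ (l\notin J).$$
All entries lie in $[-1,1]$, and $(p_1,p'_1)=(e,0)$. A negative entry has the form $e-\bar\phi_k$ and sits at a position $l_k$ with $k\ge2$. The same vector has the entry $\bar\phi_{k-1}$ at position $l_{k-1}$. By (14), both vectors lie in $C_\omega$.

It suffices to find, for each $(i,j)$, a confusable pair at level $e$ with $g_i\ge\frac12\bar\phi_{\nu(i,j)}$ and $h_j\ge\frac12\bar\phi_{\nu(j,i)}$. Since $g$ and $h$ may be exchanged, we assume $i\le j$.

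- If $i=j$, take $g=h=\frac e2\mathbf 1$.
- If $j-i$ is odd, use $J=[m]$. One vector has $\bar\phi_i$ at position $i$, and the other has $\bar\phi_j$ at position $j$.
- If $i\ge2$ and $j-i$ is even and positive, use $J=[m]\setminus\{i+1\}$. One vector has $\bar\phi_i$ at position $i$, and the other has $\bar\phi_{j-1}$ at position $j$.
- If $i=1$ and $j\ge3$ is odd, use $J=[m]$ and take $g=(p'+e\mathbf 1)/2$ and $h=p/2$. Then $g_1=e/2$ and $h_j=\bar\phi_j/2$. $\square$

## F PROOF OF COROLLARY 1

At least one of $\nu(i,j)$ and $\nu(j,i)$ is at most $m-1$. For $\pi=\mathbf 1$, the maximum in Proposition 3 is therefore attained at $(i,j)=(m-1,m)$:
$$\kappa^*(\varepsilon)=\sup_{0<e\le1}\min\Big\{\bar\phi_{m-1}(e),\ \frac{\bar\phi_m(e)}{1+e^2/\varepsilon^2}\Big\}. \tag{15}$$
In parts (a) and (b), we evaluate (15) at $\varepsilon=d/\sqrt T$ and apply Theorem 3.

(a) By induction, $\bar\phi_i(e)=\Theta(e^{\alpha^{i-1}})$ on $(0,1]$, with constants depending on $\lambda$ and $m$. Up to constants, (15) is thus the supremum of
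$$\min\Big\{e^\beta,\ \frac{e^{\alpha\beta}}{1+e^2/\varepsilon^2}\Big\}.$$
Let $e_0=\varepsilon^{2/(2+\beta(1-\alpha))}$, which lies in $[\varepsilon,1]$. For $e\le e_0$, the first term is at most $e_0^\beta$. For $e\ge e_0$, the second is at most $\varepsilon^2e^{\alpha\beta-2}\le e_0^\beta$. At $e=e_0$, both are at least $e_0^\beta/2$. Hence $\kappa(\varepsilon)=\Theta(e_0^\beta)$, which is the stated rate.

(b) Here $\phi_i(e)=\Lambda_ie$. A minimum of two nonnegative numbers is at most their geometric mean, so (15) is at most $\sqrt{\Lambda_{m-1}\Lambda_m}\,\varepsilon$. Now take $e=\varepsilon\sqrt{\Lambda_m/\Lambda_{m-1}}$. The condition on $T$ gives $\Lambda_me\le1$, so no truncation occurs. Both terms in (15) are then at least half of that upper bound.

(c) Suppose that $v\in\overline C\cap(-\overline C)$ has entries of both signs. Scale it so that $\|v\|_\infty\le1/2$. Since $C$ is upward closed, $\pm v+\frac e2\mathbf 1\in C$ for every $e>0$. Taking $e=\min\{1,\varepsilon\}$ gives
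$$\kappa(\varepsilon)\ge\tfrac12\min\big\{\max_iv_i,\ \max_i(-v_i)\big\}>0\qquad\text{for all }\varepsilon>0.$$
Theorem 3 then gives $\mathfrak M=\Omega(T)$.

Conversely, suppose that $\mathfrak M$ is not $o(T)$. By (12) and the monotonicity of $\kappa$, there is $c_0>0$ with $\kappa(\varepsilon)>c_0$ for every $\varepsilon>0$. So for each $\varepsilon$ there is a confusable pair with
$$\max_ig_i>c_0,\qquad \max_ih_i>c_0,\qquad e^2\le\varepsilon^2/c_0 .$$
Let $v$ be a limit point of these vectors $g$ as $\varepsilon\downarrow0$. Along the same subsequence, $h\to-v$. Then $v\in\overline C\cap(-\overline C)$, and $v$ has entries of both signs. $\square$
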